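# Minimax Inference for Every Linear Functional of a Low-Rank Tensor without Signal Strength Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangent-space confidence intervals for a linear functional $\langle\mathcal A,\mathcal T\rangle$ of a low-Tucker-rank tensor require a strong signal of exactly known rank. We determine what is possible without such conditions, for every loading tensor $\mathcal A$, every order and every fixed rank bound. Up to a logarithm of the Tucker rank of $\mathcal A$, the minimax length is $\sigma W(\mathcal A)$ in tensor PCA and $\sigma W(\mathcal A)/\sqrt n$ in tensor regression. Here $W(\mathcal A)$ is the largest expected injective norm of a contraction of $\mathcal A$ with one Gaussian vector. For matrices, the rank constraint never improves the rate. For order three, the rate is the largest spectral norm of the matricizations of $\mathcal A$, within a factor $\log^{3/2}p$ that cannot be reduced. For example, the trace of a low-rank $p\times p\times p$ tensor has optimal length of order $\sigma\log^{3/2}p$, against $\sigma\sqrt p$ for a matrix. The lower bound persists for signal-to-noise ratios up to $c\sqrt p$. Above $C\sqrt p$ the rate drops to the injective norm of $\mathcal A$, and one interval attains both rates. Our procedure does not run in polynomial time, and a reduction from tensor PCA detection indicates that this is unavoidable.

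## 1 Introduction

Low-rank tensor models describe multiway data in imaging, genomics and recommendation. The target of the analysis is often one number $\langle\mathcal A,\mathcal T\rangle$, where $\mathcal T$ is the unknown signal and $\mathcal A$ is a given loading tensor.

Xu, Chen and Han (2025) constructed confidence intervals for loadings of arbitrary Tucker rank. Their length is proportional to $s_{\mathcal A}$, the norm of the projection of $\mathcal A$ onto the tangent space at $\mathcal T$. Their validity requires that the rank of $\mathcal T$ be known, that its smallest singular value be large, and that $\mathcal A$ be aligned with the tangent space. All three are conditions on the unknown signal, and those authors note that its strength is seldom known in advance. The following tasks show what is at stake when the conditions are dropped. Each concerns a $p\times p\times p$ signal.

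*Task 1: The trace of a slice.* If user $i$ receives item $i$ in one common context, the total reward is $\sum_i\mathcal T_{i,i,1}$.

*Task 2: The value of an assignment.* If the users also have distinct contexts, the total reward is $\sum_i\mathcal T_{i,i,i}$ after relabeling.

*Task 3: The mean response at a new covariate.* Here $\mathcal A$ is a dense image, modeled as a realization of a standard Gaussian tensor. Coverage is required for the realized $\mathcal A$.

Two intervals are always available when the entries are observed with unit noise. Ignoring the rank gives length of order $\|\mathcal A\|_{\rm F}$. The error bound for rank-constrained least squares gives $\sqrt p\,\|\mathcal A\|_{\rm inj}$, where $\|\cdot\|_{\rm inj}$ is the injective norm. Two-point lower bounds, including tangent-space perturbations, give at most $\|\mathcal A\|_{\rm inj}$. For both Task 1 and Task 2, these arguments place the answer somewhere between $1$ and $\sqrt p$. We therefore ask:

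- **For a given loading tensor, how short can a confidence interval be if only a rank bound is assumed, and how much signal is needed before it can be shorter?**

### 1.1 Main results

Table 1 summarizes the answer for third-order tensor PCA. Below, $A_j$ is the mode-$j$ matricization of $\mathcal A$, and $\underline\lambda$ is an assumed lower bound on the signal strength.

| Loading | $\Vert\mathcal A\Vert_{\rm F}$ | $\sqrt p\,\Vert\mathcal A\Vert_{\rm inj}$ | Optimal, $\underline\lambda\le c\sqrt p$ | Optimal, $\underline\lambda\ge C\sqrt p$ |
|---|---|---|---|---|
| Arbitrary | | | $\max_j\Vert A_j\Vert$ † | $\Vert\mathcal A\Vert_{\rm inj}$ |
| Task 1 | $p^{1/2}$ | $p^{1/2}$ | $p^{1/2}$ | $1$ |
| Task 2 | $p^{1/2}$ | $p^{1/2}$ | $\log^{3/2}p$ | $1$ |
| Task 3 | $p^{3/2}$ | $p$ | $p$ | $p^{1/2}$ |
| Matrix multiplication | $p^{3/4}$ | $p^{1/2}$ | $p^{1/4}$ † | $1$ |

*Table 1. Orders of interval length at unit noise and fixed rank. Entries marked † hold within a factor $\log^{3/2}p$.*

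**Inference without signal strength.** For a loading of any order, define
$$W(\mathcal A)=\max_j\ \mathbb E\,\|\mathcal A\times_j g^\top\|_{\rm inj},\qquad g\sim N(0,I_{p_j}).$$
The minimax length lies between constant multiples of $\sigma W(\mathcal A)/\ell$ and $\sigma\ell\,W(\mathcal A)$, where $\ell$ is one plus the logarithm of the largest Tucker rank of $\mathcal A$ (Theorem 4.1). No incoherence, alignment or condition number enters. The lower bound holds at every signal whose rank is overstated by one in each mode, however strong that signal is. In regression the same bounds hold with $\sigma/\sqrt n$ in place of $\sigma$, once $n$ exceeds a constant multiple of the largest dimension (Theorems 3.2 and 3.3).

**The role of the signal-to-noise ratio.** Knowing that the signal-to-noise ratio (SNR) is at least $c\sqrt p$ gains at most logarithmic factors, whatever the loading. Knowing that it is at least $C\sqrt p$ gives the order of $\sup_{\mathcal T}s_{\mathcal A}$, which is the best order possible. A single interval adapts to both regimes (Theorem 4.2).

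**Methods.** For the upper bound we build from $\mathcal A$ a seminorm that dominates the functional on low-rank tensors and is small on noise. It sums injective norms over a scale of complexities. For the lower bound we observe the maximizer in the definition of $W(\mathcal A)$ through Gaussian channels and resample it from the posterior. At some channel strength this yields a random rank-one tensor that is correlated with $\mathcal A$ and has two diffuse factors. Two diffuse factors suffice to hide it in the noise.

### 1.2 Related work

Xia, Zhang and Zhou (2022), Agterberg and Zhang (2024), Ma and Xia (2024) and Xu, Chen and Han (2025) prove normal approximations for low-rank tensors under signal strength conditions. They obtain limit laws and variances that depend on the individual signal. Our results concern rates, and include the regime in which the singular spaces cannot be estimated. The thresholds $p^{1/2}$ and $p^{3/4}$ for estimating or detecting the whole tensor are studied by Richard and Montanari (2014), Zhang and Xia (2018) and Perry, Wein and Bandeira (2020).

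For matrices, Cai, Liang and Rakhlin (2016) give debiased intervals that need no lower bound on singular values. Chernozhukov et al. (2023) prove minimax results for particular linear combinations of entries without such a bound. Carpentier and Nickl (2015) show that the rank constraint does not improve the Frobenius detection rate. Our matrix statement is the analogue for an arbitrary linear functional.

Over convex parameter spaces the minimax rate for a linear functional is a modulus of continuity (Donoho, 1994). This fails for nonconvex spaces (Cai and Low, 2004). For sparse vectors, Collier, Comminges and Tsybakov (2017) treat the sum of the coordinates, and Cai and Guo (2017) and Xie and Huang (2026) treat loadings in regression. We know of no earlier characterization for every loading of a low-rank tensor. The expectation defining $W(\mathcal A)$ appears in Latała's (2006) work on Gaussian chaoses.

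### 1.3 Organization

Section 2 fixes notation. Sections 3 and 4 treat tensor regression and tensor PCA, and Section 5 discusses what remains open. The appendices contain the proofs and the examples.

## 2 Notation

Tensors lie in $\mathbb R^{p_1\times\cdots\times p_d}$ with $d\ge2$. We write $T_j=\operatorname{Mat}_j(\mathcal T)$ for the mode-$j$ matricization and $\times_j$ for the mode-$j$ product. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

For $\mathbf r=(r_1,\dots,r_d)$ with $1\le r_j\le p_j$, let $\mathcal M_{\mathbf r}$ be the set of tensors with $\operatorname{rank}(T_j)\le r_j$ for all $j$. The set $\mathcal M_{\mathbf r-\mathbf 1}$ is defined with $r_j-1$ and always contains $0$. Put
$$\overline p=\max_jp_j,\qquad \overline r=\max_jr_j,\qquad \lambda_{\min}(\mathcal T)=\min_j\sigma_{r_j}(T_j).$$

The loading $\mathcal A$ is nonzero. Let $V_j$ be the column space of $A_j$, and put $\overline R=\max_j\dim V_j$ and $\ell=1+\log\overline R$. Write $\mathcal A(u_1,\dots,u_d)=\langle\mathcal A,u_1\otimes\cdots\otimes u_d\rangle$. Its maximum over unit vectors is $\|\mathcal A\|_{\rm inj}$.

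Throughout, $g$ is a standard Gaussian vector and $\mathcal G$ is a standard Gaussian tensor. Define
$$|v|_j=\max_{\|u_l\|\le1,\ l\ne j}\mathcal A(u_1,\dots,u_{j-1},v,u_{j+1},\dots,u_d),\qquad W(\mathcal A)=\max_j\mathbb E|g|_j .$$
The function $|\cdot|_j$ is a norm on $V_j$ and vanishes on $V_j^\perp$.

Let $S(\mathcal A)$ be the largest Frobenius norm of a matrix obtained by contracting $d-2$ modes of $\mathcal A$ with unit vectors. Thus $S(\mathcal A)=\|\mathcal A\|_{\rm F}$ for $d=2$, and $S(\mathcal A)=\max_j\|A_j\|$ for $d=3$. The lower bounds use
$$\underline W(\mathcal A)=\max\{S(\mathcal A),\ W(\mathcal A)/\ell\}.$$

For a random variable, $\|\xi\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{\xi^2/t^2}\le2\}$. For a random vector or tensor, $\|x\|_{\psi_2}$ is the supremum of $\|\langle x,v\rangle\|_{\psi_2}$ over $v$ of unit Euclidean norm. No centering is implied.

Fix $\alpha\in(0,1/2)$. An interval, possibly randomized, is *honest* over a parameter set if it covers $\langle\mathcal A,\mathcal T\rangle$ with probability at least $1-\alpha$ throughout that set. Its length is $L({\rm CI})$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$, $\overline r$, $\alpha$ and the sub-Gaussian constant $K\ge2$ below.

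## 3 Inference for Tensor Regression

### 3.1 Problem Setting

We observe independent and identically distributed pairs $(\mathcal X_i,Y_i)$, $i\le n$, with
$$Y_i=\langle\mathcal T,\mathcal X_i\rangle+\xi_i .$$

**Assumption 1 (Structure).** $\mathcal T\in\mathcal M_{\mathbf r}$.

**Assumption 2 (Design and noise).** The design satisfies $\mathbb E\langle\mathcal X_i,\mathcal B\rangle^2=\|\mathcal B\|_{\rm F}^2$ for all $\mathcal B$, and $\|\mathcal X_i\|_{\psi_2}\le K$. The noise is centered and independent of the design, with $\|\xi_i\|_{\psi_2}\le K\sigma$. The bounds $K$ and $\sigma$ are known.

### 3.2 Debiased Estimator of Linear Functionals

**Step 1: Initialization.** Let $\widehat{\mathcal T}^{\rm init}$ be a least squares estimator over $\mathcal M_{\mathbf r}$ based on the first $n_1=\lfloor n/2\rfloor$ observations. Take it to be $0$ if no minimizer exists.

**Step 2: Debiasing.** As in Xu, Chen and Han (2025), put $n_2=n-n_1$ and
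$$\mathcal Y=\widehat{\mathcal T}^{\rm init}+\frac1{n_2}\sum_{i>n_1}\big(Y_i-\langle\widehat{\mathcal T}^{\rm init},\mathcal X_i\rangle\big)\mathcal X_i .$$

**Step 3: A seminorm adapted to the loading.** Let $m=\lceil\log_4\overline R\rceil$, so that $m+1\le2\ell$. Let $H_{j,m}$ be the Euclidean unit ball of $V_j$. For $0\le k<m$, let
$$H_{j,k}=\big\{h\in H_{j,m}:\ \langle h,v\rangle\le2^k|v|_j/W(\mathcal A)\ \text{ for all }v\big\}.$$
Define
$$\|\mathcal D\|_{(k)}=\max_{h_j\in H_{j,k}}\langle\mathcal D,h_1\otimes\cdots\otimes h_d\rangle,\qquad \|\mathcal D\|_{\mathcal A}=W(\mathcal A)\sum_{k=0}^m2^{-k}\|\mathcal D\|_{(k)} .$$

**Step 4: Projection and plug-in.** Choose
$$\widehat{\mathcal T}\in\arg\min_{\mathcal B\in\mathcal M_{\mathbf r}}\|\mathcal Y-\mathcal B\|_{\mathcal A},$$
and estimate the functional by $\langle\mathcal A,\widehat{\mathcal T}\rangle$. The minimum is attained because we may restrict to $V_1\otimes\cdots\otimes V_d$, where $\|\cdot\|_{\mathcal A}$ is a norm.

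**Remark 1.** In Task 2, $|v|_j=\|v\|_\infty$, and $H_{j,k}$ for $k<m$ is the intersection of an $\ell_2$ ball and an $\ell_1$ ball. The seminorm then scans the residual for sparse rank-one components at every sparsity level. The signal itself need not be sparse.

### 3.3 Error Bounds for Estimated Linear Functionals

The upper bounds rest on two properties of the seminorm.

**Theorem 3.1.** *For every loading $\mathcal A$ and every tensor $\mathcal D$ whose Tucker ranks are at most $q$,*
$$|\langle\mathcal A,\mathcal D\rangle|\le3d\,q^{2d}\,\|\mathcal D\|_{\mathcal A}.$$
*Moreover, $\mathbb E\|\mathcal G\|_{\mathcal A}\le2d^{3/2}\,\ell\,W(\mathcal A)$.*

The difference $\widehat{\mathcal T}-\mathcal T$ has ranks at most $2\overline r$, and its seminorm is at most $2\|\mathcal Y-\mathcal T\|_{\mathcal A}$. Hence, for any input $\mathcal Y$ to Step 4,
$$|\langle\mathcal A,\widehat{\mathcal T}-\mathcal T\rangle|\le6d\,(2\overline r)^{2d}\,\|\mathcal Y-\mathcal T\|_{\mathcal A}.\tag{1}$$

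**Theorem 3.2.** *There is a constant $C$ with the following property. Under Assumptions 1 and 2, if $n\ge C\overline p$, then for every $\mathcal A$ the interval*
$$\langle\mathcal A,\widehat{\mathcal T}\rangle\pm C\sigma\,\ell\,W(\mathcal A)/\sqrt n$$
*covers $\langle\mathcal A,\mathcal T\rangle$ with probability at least $1-\alpha$.*

### 3.4 Minimax Optimality of the Confidence Interval Length

**Theorem 3.3.** *Let the design be standard Gaussian, let $\xi_i\sim N(0,\tau^2)$, and let $n\ge\overline R$. Suppose that an interval is honest over $\mathcal T\in\mathcal M_{\mathbf r}$ and $\tau\in(0,\sigma]$. Then at $\tau=\sigma$ and every $\mathcal T_0\in\mathcal M_{\mathbf r-\mathbf 1}$,*
$$\mathbb E_{\mathcal T_0}L({\rm CI})\gtrsim\sigma\,\underline W(\mathcal A)/\sqrt n .$$

## 4 Inference for Tensor PCA

### 4.1 Problem Setting

We observe $\mathcal Y=\mathcal T+\mathcal Z$, with $\mathcal T$ as in Assumption 1.

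**Assumption 3 (Noise).** $\mathcal Z$ is centered and $\|\mathcal Z\|_{\psi_2}\le K\sigma$.

The entries may be dependent and heteroskedastic. The *Gaussian model* is the case $\mathcal Z=\sigma\mathcal G$ with known $\sigma$. In that model, define
$$L^*(\mathcal A;\Theta)=\inf_{{\rm CI}\text{ honest over }\Theta}\ \sup_{\mathcal T\in\Theta}\mathbb E_{\mathcal T}L({\rm CI}).$$
Our estimator $\widehat{\mathcal T}$ applies Steps 3 and 4 directly to $\mathcal Y$.

### 4.2 Minimax Optimality of the Confidence Interval Length

**Theorem 4.1 (Main theorem).** *Let $d\ge2$, and let the dimensions and the loading be arbitrary.*

*(i) Under Assumptions 1 and 3, $\mathbb E|\langle\mathcal A,\widehat{\mathcal T}-\mathcal T\rangle|\lesssim\sigma\ell\,W(\mathcal A)$.*

*(ii) In the Gaussian model, every interval that is honest over $\mathcal M_{\mathbf r}$ satisfies $\mathbb E_{\mathcal T_0}L({\rm CI})\ge c\,\sigma\underline W(\mathcal A)$ at every $\mathcal T_0\in\mathcal M_{\mathbf r-\mathbf 1}$. Here $c>0$ depends only on $d$ and $\alpha$.*

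*Consequently,*
$$\sigma\,W(\mathcal A)/\ell\ \lesssim\ L^*(\mathcal A;\mathcal M_{\mathbf r})\ \lesssim\ \sigma\,\ell\,W(\mathcal A).$$

By Markov's inequality, an estimator with maximal mean absolute error $\rho$ gives an honest interval of length $2\rho/\alpha$. This yields the last upper bound from (i). It also shows that the minimax mean absolute error obeys the same two bounds.

**Corollary 4.1 (Orders two and three).**

*(i) For $d=2$, $L^*(\mathcal A;\mathcal M_{\mathbf r})\asymp\sigma\|\mathcal A\|_{\rm F}$, with constants depending only on $\alpha$.*

*(ii) For $d=3$,*
$$\sigma\max_j\|A_j\|\ \lesssim\ L^*(\mathcal A;\mathcal M_{\mathbf r})\ \lesssim\ \sigma\,\ell^{3/2}\max_j\|A_j\| .$$

*(iii) Both ends of (ii) are attained by loadings of full Tucker rank $(p,p,p)$. A standard Gaussian loading attains the lower end with probability tending to one. The loading $\sum_{i\le p}e_i^{\otimes3}$ has $\max_j\|A_j\|=1$ and $L^*\asymp\sigma\log^{3/2}p$ for $p\ge2$.*

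**Remark 2.** The gain from low rank in order three is therefore $\min_j\|A_j\|_{\rm F}/\|A_j\|$, up to logarithms. This is the square root of the smallest stable rank among the matricizations of the loading. The Tucker rank of the loading enters only through $\ell$.

### 4.3 The Role of the Signal-to-Noise Ratio

Let $\Theta(\underline\lambda)=\{\mathcal T\in\mathcal M_{\mathbf r}:\lambda_{\min}(\mathcal T)\ge\underline\lambda\}$.

**Theorem 4.2.** *Consider the Gaussian model with $p_1=\dots=p_d=p$, and suppose that some tensor has Tucker rank exactly $\mathbf r$. There are constants $c_0,C_0>0$ such that the following hold for every $\mathcal A$.*

*(i) If $0\le\underline\lambda\le c_0\sigma\sqrt p$, then $\sigma\underline W(\mathcal A)\lesssim L^*(\mathcal A;\Theta(\underline\lambda))\lesssim\sigma\ell\,W(\mathcal A)$.*

*(ii) If $\underline\lambda\ge C_0\sigma\sqrt p$, then $L^*(\mathcal A;\Theta(\underline\lambda))\asymp\sigma\|\mathcal A\|_{\rm inj}$.*

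*(iii) One interval, which does not use $\underline\lambda$ and is honest over all of $\mathcal M_{\mathbf r}$, attains both upper bounds.*

**Remark 3.** Tangent vectors have Tucker ranks at most $2\overline r$, and every rank-one tensor is tangent at some signal. Hence $\sup_{\mathcal T}s_{\mathcal A}\asymp\|\mathcal A\|_{\rm inj}$, and (ii) is the rate predicted by tangent-space theory. Its proof uses the cross approximation of Zhang (2019) and Zhang et al. (2020). Part (i) shows where that prediction fails and by how much.

### 4.4 Computational Limits

For $p\times p\times p$ tensors, the interval that ignores the rank has length of order $\sigma\|\mathcal A\|_{\rm F}\le\sigma\sqrt p\,S(\mathcal A)$. It is thus within a factor $\sqrt p$ of optimal. A polynomial improvement of this factor would have the following consequence.

**Proposition 4.1.** *Consider the Gaussian model with $d=3$, $p_j=p$ and $\sigma=1$, and fix $\epsilon\in(0,1/6)$. Suppose that a polynomial-time algorithm maps $(\mathcal A,\mathcal Y)$ to an interval. Suppose that for every $\mathcal A$ this interval is honest over $\mathcal M_{(1,1,1)}$ and has expected length at most $p^{1/2-3\epsilon}S(\mathcal A)$ at $\mathcal T=0$. Then a randomized polynomial-time test separates $\mathcal T=0$ from all rank-one $\mathcal T$ with $\|\mathcal T\|_{\rm F}=p^{3/4-\epsilon}$, with error probabilities summing to at most $2\alpha+o(1)$.*

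Such a test is conjectured not to exist; see Zhang and Xia (2018) and Brennan and Bresler (2020).

## 5 Discussion

Without a strong signal, the difficulty of a linear functional is governed by $W(\mathcal A)$, the largest Gaussian width of the sets of partial gradients $\mathcal A(u_1,\dots,\cdot,\dots,u_d)$ at unit vectors. With a strong signal it is governed by the radius of the same sets, which is $\|\mathcal A\|_{\rm inj}$.

Several questions are not settled here. The upper bound carries a factor $(2\overline r)^{2d}$, so it is sharp up to polylogarithmic factors only for ranks of at most polylogarithmic size. We have no formula that is exact up to constants for every loading. For $d\ge4$ we do not compare $W(\mathcal A)$ with $S(\mathcal A)$, a question close to a conjecture in Latała (2006). Finally, Theorem 4.2 locates the transition in SNR only up to a constant factor.

# Supplementary Material

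By rescaling we take $\sigma=1$ throughout, and we abbreviate $W=W(\mathcal A)$. A prime on a random object denotes an independent copy.

## A Preliminary Bounds

**Elementary inequalities.** Suppose $\mathcal D$ has Tucker ranks at most $q$. Expanding it in orthonormal bases of its mode spaces gives
$$|\langle\mathcal B,\mathcal D\rangle|\le q^{d/2}\|\mathcal B\|_{\rm inj}\|\mathcal D\|_{\rm F}.\tag{2}$$
Let $\widetilde{\mathcal T}$ be a Frobenius projection of $\mathcal T+\mathcal Z$ onto $\mathcal M_{\mathbf r}$. Then $\|\widetilde{\mathcal T}-\mathcal T\|_{\rm F}^2\le2\langle\mathcal Z,\widetilde{\mathcal T}-\mathcal T\rangle$, so
$$\|\widetilde{\mathcal T}-\mathcal T\|_{\rm F}\le2(2\overline r)^{d/2}\|\mathcal Z\|_{\rm inj}.\tag{3}$$
We also have
$$\tfrac12\|\mathcal A\|_{\rm inj}\le W\le\overline R^{1/2}\|\mathcal A\|_{\rm inj}.\tag{4}$$
Indeed, $|g|_j$ dominates the absolute value of a $N(0,\|\mathcal A\|_{\rm inj}^2)$ variable. It is also at most $\|\mathcal A\|_{\rm inj}$ times the norm of the projection of $g$ onto $V_j$.

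**Gaussian comparison.** For vectors in the unit balls, $\|\bigotimes_jh_j-\bigotimes_j\tilde h_j\|_{\rm F}^2\le d\sum_j\|h_j-\tilde h_j\|^2$. The Sudakov–Fernique inequality therefore gives, for subsets $H_j$ of the unit balls,
$$\mathbb E\sup_{h_j\in H_j}\langle\mathcal G,h_1\otimes\cdots\otimes h_d\rangle\le\sqrt d\,\sum_j\mathbb E\sup_{h\in H_j}\langle g,h\rangle.\tag{5}$$
In particular, $\mathbb E\|\mathcal G\|_{\rm inj}\le d^{3/2}\overline p^{1/2}$.

**Sub-Gaussian comparison.** Talagrand's comparison inequality (Vershynin, 2018, Corollary 8.6.3) gives an absolute constant $C$ such that, for every seminorm $\Psi$ and centered random tensor $\mathcal Z$,
$$\mathbb E\Psi(\mathcal Z)\le C\|\mathcal Z\|_{\psi_2}\,\mathbb E\Psi(\mathcal G).\tag{6}$$

**Lemma A.1.** *Conditioning on an event of probability $t>0$ multiplies a $\psi_2$ norm by at most $\sqrt{\log_2(2/t)}$.*

*Proof.* If $\mathbb Ee^{\xi^2}\le2$, the conditional expectation of $e^{\xi^2}$ is at most $2/t$. Apply Jensen's inequality with the power $1/\log_2(2/t)\le1$. ∎

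The next lemma is a multiplier inequality of the kind studied by Mendelson (2016). We give a direct proof.

**Lemma A.2.** *Let $(e_i,\mathcal X_i)$ be i.i.d. with $\|e_i\|_{\psi_2}\le1$ and $\|\mathcal X_i\|_{\psi_2}\le K$, where $e_i$ may depend on $\mathcal X_i$. For every seminorm $\Psi$,*
$$\mathbb E\Psi\Big(\sum_{i\le n}(e_i\mathcal X_i-\mathbb Ee_i\mathcal X_i)\Big)\le CK\sqrt n\ \mathbb E\Psi(\mathcal G).$$

*Proof.* For $k\ge1$, let $I_k=\{i:k-1\le|e_i|<k\}$ and $t_k=\mathbb P(1\in I_k)\le2e^{-(k-1)^2}$. Let $\varepsilon_i$ be independent random signs. By symmetrization and the contraction principle, the left side is at most
$$2\sum_kk\,\mathbb E\Psi\Big(\sum_{i\in I_k}\varepsilon_i\mathcal X_i\Big).$$
Given $I_k$, the summands in the inner sum are independent and symmetric. By Lemma A.1, that sum has conditional $\psi_2$ norm at most $CK\sqrt{|I_k|\log_2(2/t_k)}$. Now use (6), the bound $\mathbb E|I_k|^{1/2}\le\sqrt{nt_k}$, and $\sum_kk\sqrt{t_k\log_2(2/t_k)}\le C$. ∎

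## B Proof of the Upper Bounds

### B.1 Proof of Theorem 3.1

We split each factor of $\mathcal D$ at every scale and telescope over the scales. The splitting is given by the $K$-functional of real interpolation (Bergh and Löfström, 1976).

**Step 1: The noise bound.** For $k<m$, the definition of $H_{j,k}$ gives $\mathbb E\max_{h\in H_{j,k}}\langle g,h\rangle\le2^k\mathbb E|g|_j/W\le2^k$. For $k=m$ the same expectation is at most $\overline R^{1/2}\le2^m$. By (5), $\mathbb E\|\mathcal G\|_{(k)}\le d^{3/2}2^k$. Summing over the $m+1\le2\ell$ scales proves the second assertion.

**Step 2: Splitting one vector.** Projecting $\mathcal D$ onto $V_1\otimes\cdots\otimes V_d$ changes neither side of the first assertion and does not raise its ranks. We may thus assume $\mathcal D\in E_1\otimes\cdots\otimes E_d$, with $E_j\subset V_j$ and $\dim E_j\le q$.

Define norms on $V_j$ by $\nu_{j,m}(v)=\|v\|$ and
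$$\nu_{j,k}(v)=\min_{a\in V_j}\big\{\|a\|+2^k|v-a|_j/W\big\},\qquad0\le k<m .$$
They are nondecreasing in $k$. A linear functional is dominated by this minimum exactly when it is dominated by both $\|\cdot\|$ and $2^k|\cdot|_j/W$. Hence the dual unit ball of $\nu_{j,k}$ is $H_{j,k}$.

**Step 3: Making the splitting linear.** Fix $j$ and $k$. By Auerbach's lemma, $E_j$ has a basis $(e_i)$ with $\nu_{j,k}(e_i)=1$ whose coordinate functionals have norm one. By the Hahn–Banach theorem, these functionals are represented by vectors $h_i\in H_{j,k}$.

Choose $a_i$ with $\|a_i\|\le1$ and $|e_i-a_i|_j\le2^{-k}W$, taking $a_i=e_i$ when $k=m$. Define $L_{j,k}v=\sum_i\langle h_i,v\rangle a_i$ on $E_j$. Then $L_{j,m}$ is the identity, and
$$\|L_{j,k}v\|\le q\,\nu_{j,k}(v),\qquad|v-L_{j,k}v|_j\le q\,2^{-k}W\nu_{j,k}(v).\tag{7}$$
Set $L_{j,-1}=0$. For $0\le k\le m$,
$$|(L_{j,k}-L_{j,k-1})v|_j\le3q\,2^{-k}W\nu_{j,k}(v).\tag{8}$$
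For $k\ge1$ this follows from (7) and the monotonicity of $\nu_{j,k}$. For $k=0$ it follows from $|L_{j,0}v|_j\le\|\mathcal A\|_{\rm inj}\|L_{j,0}v\|$, together with (4) and (7).

**Step 4: Telescoping.** Define a multilinear form on $E_1\times\cdots\times E_d$ by
$$\Phi_k(v_1,\dots,v_d)=\mathcal A(L_{1,k}v_1,\dots,L_{d,k}v_d)-\mathcal A(L_{1,k-1}v_1,\dots,L_{d,k-1}v_d).$$
Regarding it as a linear functional on $E_1\otimes\cdots\otimes E_d$, we have $\langle\mathcal A,\mathcal D\rangle=\sum_{k=0}^m\Phi_k(\mathcal D)$.

Write $\Phi_k$ as a sum of $d$ terms by changing one argument at a time. In each term, bound the changed argument by (8) and the other arguments by the first part of (7). This gives
$$|\Phi_k(v_1,\dots,v_d)|\le3d\,q^d\,2^{-k}W\prod_j\nu_{j,k}(v_j).$$

Finally, expand $\mathcal D$ in the tensor product of the bases chosen at scale $k$. There are at most $q^d$ coefficients. Each is the inner product of $\mathcal D$ with a tensor product of vectors from the sets $H_{j,k}$, so each is at most $\|\mathcal D\|_{(k)}$ in absolute value. Therefore
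$$|\Phi_k(\mathcal D)|\le3d\,q^{2d}\,2^{-k}W\|\mathcal D\|_{(k)} .$$
Summing over $k$ completes the proof. ∎

### B.2 Proof of Theorems 3.2 and 4.1(i)

Theorem 4.1(i) follows from (1), (6) and the second assertion of Theorem 3.1.

For regression, let $\mathbb D$ be the set of tensors with unit Frobenius norm and Tucker ranks at most $2\overline r$. Put $\Psi_0(\mathcal B)=\sup_{\mathcal D\in\mathbb D}\langle\mathcal B,\mathcal D\rangle$. By (2) and (5), $\mathbb E\Psi_0(\mathcal G)\lesssim\overline p^{1/2}$. The matrix deviation inequality for independent isotropic sub-Gaussian rows (Vershynin, 2018, Theorem 9.1.1) states that
$$\mathbb E\sup_{\mathcal D\in\mathbb D}\Big|\Big(\sum_{i\le n_1}\langle\mathcal X_i,\mathcal D\rangle^2\Big)^{1/2}-\sqrt{n_1}\Big|\le CK^2\,\mathbb E\Psi_0(\mathcal G).$$
So for $n\ge C\overline p$, with probability at least $1-\alpha/3$, we have $\sum_{i\le n_1}\langle\mathcal X_i,\mathcal D\rangle^2\ge n_1/4$ on all of $\mathbb D$.

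On this event the least squares estimator exists. Its error $\Delta=\mathcal T-\widehat{\mathcal T}^{\rm init}$ satisfies
$$\tfrac14n_1\|\Delta\|_{\rm F}\le2\Psi_0\Big(\sum_{i\le n_1}\xi_i\mathcal X_i\Big).$$
Lemma A.2 and Markov's inequality now give, with probability at least $1-2\alpha/3$,
$$\|\Delta\|_{\rm F}\lesssim\sqrt{\overline p/n}\lesssim1.\tag{9}$$

Condition on a first half of the sample for which (9) holds. For $i>n_1$, the residuals $e_i=\xi_i+\langle\Delta,\mathcal X_i\rangle$ satisfy $\|e_i\|_{\psi_2}\lesssim1$ and $\mathbb Ee_i\mathcal X_i=\Delta$. Thus
$$\mathcal Y-\mathcal T=n_2^{-1}\sum_{i>n_1}(e_i\mathcal X_i-\mathbb Ee_i\mathcal X_i).$$
By Lemma A.2 and Theorem 3.1, the conditional mean of $\|\mathcal Y-\mathcal T\|_{\mathcal A}$ is $\lesssim\ell W/\sqrt n$. Markov's inequality at level $\alpha/3$ and (1) finish the proof. ∎

## C Proof of the Lower Bounds

### C.1 A random rank-one tensor with two diffuse factors

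**Proposition C.1.** *For every $\mathcal A$ there are a real number $N\in[1,\overline R]$, two modes $a\ne b$, and jointly distributed random vectors $x_1,\dots,x_d$ in the unit balls such that*
$$\sqrt N\,\mathcal A(x_1,\dots,x_d)\ge c\,\underline W(\mathcal A)\quad\text{almost surely},$$
*and such that $\zeta=|\langle x_a,x_a'\rangle|+|\langle x_b,x_b'\rangle|$ satisfies $\|\zeta\|_{\psi_2}\le C/\sqrt N$. The constants depend only on $d$.*

*Proof.* Step 1 achieves the value $S(\mathcal A)$, and Steps 2–4 achieve $cW/\ell$. We use whichever construction gives the larger value.

**Step 1: A matrix slice.** Choose modes $a,b$ and fixed unit vectors $x_j$, $j\ne a,b$, that attain $S(\mathcal A)$. Let $\sum_i\beta_iv_iw_i^\top$ be the singular value decomposition of the resulting matrix, and put $t=\sum_i\beta_i$. With independent random signs $\varepsilon_i$, set
$$x_a=\sum_i\varepsilon_i\sqrt{\beta_i/t}\ v_i,\qquad x_b=\sum_i\varepsilon_i\sqrt{\beta_i/t}\ w_i,\qquad N=t^2/S(\mathcal A)^2 .$$
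These are unit vectors, and $N\in[1,\overline R]$. Also $\mathcal A(x_1,\dots,x_d)=\sum_i\beta_i^2/t=S(\mathcal A)/\sqrt N$. Both inner products in $\zeta$ equal $\sum_i\beta_i\varepsilon_i\varepsilon_i'/t$, whose $\psi_2$ norm is at most $C/\sqrt N$.

**Step 2: Posterior resampling.** We decompose a law by observing it through a Gaussian channel, as in El Alaoui and Montanari (2022). Relabel the modes so that $W=\mathbb E|g|_d$, with $g$ standard Gaussian in $V_d$. Choose $u=(u_1,\dots,u_{d-1})$ measurably as a function of $g$, with $\|u_j\|\le1$ and $\mathcal A(u_1,\dots,u_{d-1},g)=|g|_d$.

For $0\le k<m$, let $y_k=2^ku+\gamma_k$, where the $\gamma_k$ are standard Gaussian vectors independent of each other and of $g$. Using fresh randomness, draw $u^{(k)}$ from the conditional law of $u$ given $y_k$. Set $u^{(-1)}=0$ and $u^{(m)}=u$. Every block $u^{(k)}_j$ lies in the unit ball.

For $0\le k<m$, the pair $(u^{(k)},y_k)$ has the same law as $(u,y_k)$. Therefore
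$$2^k(u-u^{(k)})=(y_k-2^ku^{(k)})-\gamma_k$$
is a difference of two standard Gaussian vectors. The triangle inequality, or boundedness when $k=0$, gives
$$\|u^{(k)}-u^{(k-1)}\|_{\psi_2}\le C2^{-k},\qquad0\le k\le m.\tag{10}$$

Let $z_k=\mathbb E[g\mid u^{(k-1)},u^{(k)}]$. We claim that
$$\|z_k\|_{\psi_2}\le2,\qquad\mathbb E\|z_k\|^2\le2d\,4^k.\tag{11}$$
The first bound is Jensen's inequality. For $k=m$ the second follows from $\mathbb E\|g\|^2\le\overline R\le4^m$.

For $k<m$, recall that a law with mean $z$ has Kullback–Leibler divergence at least $\|z\|^2/2$ from the standard Gaussian law. Write $I$ for mutual information, and omit $y_{-1}$ when $k=0$. Data processing gives
$$\tfrac12\mathbb E\|z_k\|^2\le I(g;u^{(k-1)},u^{(k)})\le I(u;y_{k-1},y_k)\le\tfrac12(4^{k-1}+4^k)\,\mathbb E\|u\|^2\le d\,4^k .$$
The third inequality compares the conditional law of $(y_{k-1},y_k)$ given $u$ with the standard Gaussian law. This proves (11).

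**Step 3: Choosing a scale.** Telescope over scales and modes. In each term we may replace $g$ by its conditional expectation, so
$$W=\sum_{k=0}^m\sum_{a=1}^{d-1}\mathbb E\,\mathcal A\big(u_1^{(k)},\dots,u_{a-1}^{(k)},\ u_a^{(k)}-u_a^{(k-1)},\ u_{a+1}^{(k-1)},\dots,u_{d-1}^{(k-1)},\ z_k\big).$$
Fix a pair $(k,a)$ whose term is at least $W/(2d\ell)$, and take $b=d$. Put $x_j=u_j^{(k)}$ for $j<a$, put $x_j=u_j^{(k-1)}$ for $a<j<d$, and put
$$x_a=\tfrac12\big(u_a^{(k)}-u_a^{(k-1)}\big),\qquad x_d=\frac{z_k}{\max(2^k,\|z_k\|)} .$$
All these vectors lie in the unit balls. By (10) and (11), $x_a$ and $x_d$ have $\psi_2$ norms at most $C2^{-k}$.

Write $\mathcal A(x)=\mathcal A(x_1,\dots,x_d)$ and $\mu=2^k(\mathbb E\mathcal A(x)^2)^{1/2}$. The Cauchy–Schwarz inequality and (11) give
$$\frac W{2d\ell}\le2\,\mathbb E\big[\max(2^k,\|z_k\|)\,\mathcal A(x)\big]\le2\sqrt{1+2d}\ \mu .$$

**Step 4: An almost sure bound.** The variable $X=4^{k+1}\mathcal A(x)^2/\mu^2$ has mean $4$, and $X\le1+\sum_{i\ge1}\mathbf 1\{X\ge i\}$. Hence $\mathbb P(X\ge i)\ge2^{-i}$ for some integer $i\ge1$.

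Condition on this event, and change the sign of $x_1$ whenever $\mathcal A(x)<0$. The sign change affects no $\psi_2$ norm. With $N_0=4^k/i$, we now have $\sqrt{N_0}\,\mathcal A(x)\ge\mu/2$ almost surely. By Lemma A.1, the $\psi_2$ norms of $x_a$ and $x_d$ are at most $C/\sqrt{N_0}$. By boundedness they are also at most $2$.

Let $N$ be the point of $[1,\overline R]$ nearest to $N_0$. Since $N_0\le4\overline R$, we have $N_0/4\le N\le\max(1,N_0)$. Thus $\sqrt N\mathcal A(x)\ge\mu/4\ge cW/\ell$, and both $\psi_2$ norms are at most $C/\sqrt N$. Conditioning on the independent copy gives $\|\langle x_j,x_j'\rangle\|_{\psi_2}\le\|x_j\|_{\psi_2}$, which bounds $\zeta$. ∎

### C.2 Proof of Theorems 3.3 and 4.1(ii)

We use the standard reduction to testing, as in Cai and Guo (2017). Let $\pi_0,\pi_1$ be priors on the set where the interval is honest, with mixture laws $\mathbb P_{\pi_0},\mathbb P_{\pi_1}$. Suppose that the functional is at most $t$ under $\pi_0$ and at least $t+\delta$ under $\pi_1$.

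The lower endpoint is then at most $t$ with $\mathbb P_{\pi_0}$-probability at least $1-\alpha$. The upper endpoint is at least $t+\delta$ with $\mathbb P_{\pi_1}$-probability at least $1-\alpha$. Hence
$$\mathbb E_{\pi_0}L({\rm CI})\ge\delta\,\big(1-2\alpha-{\rm TV}(\mathbb P_{\pi_0},\mathbb P_{\pi_1})\big).\tag{12}$$
We bound total variation by $\frac12\sqrt{\chi^2}$. We also use the following consequence of Jensen's inequality:
$$\|\omega\|_{\psi_2}\le C_1\ \text{ and }\ 0\le sC_1^2\le1\quad\Longrightarrow\quad\mathbb Ee^{s\omega^2}\le2^{sC_1^2}.\tag{13}$$

**Tensor PCA.** Take the vectors of Proposition C.1 and put $\mathcal D=\epsilon\sqrt N\,x_1\otimes\cdots\otimes x_d$. Let $\pi_0$ be the point mass at $\mathcal T_0$, and let $\pi_1$ be the law of $\mathcal T_0+\mathcal D\in\mathcal M_{\mathbf r}$. Then
$$1+\chi^2(\mathbb P_{\pi_1},\mathbb P_{\pi_0})=\mathbb Ee^{\langle\mathcal D,\mathcal D'\rangle}\le\mathbb Ee^{\epsilon^2N\zeta^2}.$$
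By (13), a small $\epsilon=\epsilon(d,\alpha)$ makes the total variation at most $1/2-\alpha$. Apply (12) with $\delta=c\,\epsilon\,\underline W(\mathcal A)$.

**Tensor regression.** Take $\epsilon\le1/2$, and replace $\mathcal D$ by $\mathcal D/\sqrt n$. Since $N\le\overline R\le n$, we now have $\|\mathcal D\|_{\rm F}\le1/2$. Compare the parameter $(\mathcal T_0,\ \tau^2=1)$ with the random parameter $(\mathcal T_0+\mathcal D,\ \tau^2=1-\|\mathcal D\|_{\rm F}^2)$.

The vector $(Y_i-\langle\mathcal T_0,\mathcal X_i\rangle,\operatorname{Vec}\mathcal X_i)$ is standard Gaussian under the first parameter. Under the second it is centered Gaussian with covariance $I+M$, where
$$M=\begin{pmatrix}0&\operatorname{Vec}(\mathcal D)^\top\\ \operatorname{Vec}(\mathcal D)&0\end{pmatrix}.$$
For the corresponding densities,
$$\int f_Mf_{M'}/f_0=\det(I-MM')^{-1/2}=(1-\langle\mathcal D,\mathcal D'\rangle)^{-1}.$$
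Since $(1-t)^{-1}\le e^{2|t|}$ for $|t|\le1/2$, the full sample has $1+\chi^2\le\mathbb Ee^{2\epsilon^2N\zeta^2}$. Conclude from (13) and (12) as before. ∎

## D Proof of Theorem 4.2

### D.1 Lower bound for weak signals

We enlarge the prior of Proposition C.1 so that it has full Tucker rank and strength of order $\sqrt p$.

**Step 1: The prior.** Fix a core $\mathcal C\in\mathbb R^{r_1\times\cdots\times r_d}$ of Tucker rank $\mathbf r$ with $\mathcal C_{1,\dots,1}=1$. Let $Q_j$ be uniformly distributed $p\times r_j$ matrices with orthonormal columns, independent of $(x_1,\dots,x_d)$. Put $\rho=\frac12(N/p)^{1/(2d)}\le\frac12$. For signs $s_1,\dots,s_d$, define
$$F_j=s_jQ_j+\rho\,x_je_1^\top,\qquad\mathcal D=\epsilon\sqrt p\ \mathcal C\times_1F_1\cdots\times_dF_d .$$

The average of $\mathcal D$ over the $2^d$ sign patterns is $\epsilon2^{-d}\sqrt N\,x_1\otimes\cdots\otimes x_d$. Choose the pattern that maximizes $\langle\mathcal A,\mathcal D\rangle$. Then $\langle\mathcal A,\mathcal D\rangle\gtrsim\epsilon\,\underline W(\mathcal A)$ almost surely. The singular values of each $F_j$ lie in $[1/2,3/2]$, so
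$$\lambda_{\min}(\mathcal D)\ge\epsilon\,2^{-d}\lambda_{\min}(\mathcal C)\sqrt p .$$

**Step 2: The overlap.** Let
$$\eta=\sum_j\big(\|Q_j^\top Q_j'\|+\|Q_j^\top x_j'\|+\|Q_j'^\top x_j\|\big)\le3d .$$
This variable does not involve the signs. A uniform unit vector in $\mathbb R^p$ has $\psi_2$ norm at most $C/\sqrt p$, so $\|\eta\|_{\psi_2}\lesssim p^{-1/2}$.

We have $\|F_j^\top F_j'\|\le\eta+\rho^2|\langle x_j,x_j'\rangle|$. Therefore
$$|\langle\mathcal D,\mathcal D'\rangle|\le\epsilon^2p\,\|\mathcal C\|_{\rm F}^2\,(\eta+\rho^2\zeta)^2(\eta+\rho^2)^{d-2}.$$
Expand the last two factors in powers of $\eta$. The constant term is $\rho^{2d}\zeta^2$. The linear term is $\lesssim\rho^{2d-2}\zeta\eta\le\rho^d\zeta\eta$, because $\zeta\le2$ and $d\ge2$. The remaining terms are $\lesssim\eta^2$. Hence
$$|\langle\mathcal D,\mathcal D'\rangle|\lesssim\epsilon^2\omega^2,\qquad\omega=\sqrt p\,\eta+\sqrt N\zeta,\qquad\|\omega\|_{\psi_2}\lesssim1 .$$

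**Step 3: Conclusion.** By (13), for a small constant $\epsilon$, the mixtures generated by $\mathcal D$ and by $-\mathcal D$ are each within total variation $(1-2\alpha)/4$ of pure noise. Both priors are supported on $\Theta(c_0\sqrt p)$, where $c_0=\epsilon2^{-d}\lambda_{\min}(\mathcal C)$. Inequality (12) gives the lower bound in (i).

### D.2 Lower bound for strong signals

Let unit vectors $u_j$ attain $\|\mathcal A\|_{\rm inj}$. Choose $\mathcal T\in\Theta(\underline\lambda+1)$ whose mode-$j$ column space contains $u_j$ for each $j$. For $0<\epsilon\le1$, the tensor $\mathcal T+\epsilon\,u_1\otimes\cdots\otimes u_d$ lies in $\Theta(\underline\lambda)$. The two laws are within total variation $\epsilon$, and the functionals differ by $\epsilon\|\mathcal A\|_{\rm inj}$. Apply (12) with $\epsilon=1/2-\alpha$.

### D.3 The adaptive interval

**Step 1: Construction.** Draw an independent standard Gaussian tensor $\mathcal G$ and put $\mathcal Y^\pm=\mathcal Y\pm\mathcal G$. These are independent observations of $\mathcal T$ with noise variance $2$. Let $\widetilde{\mathcal T}$ be a Frobenius projection of $\mathcal Y^+$ onto $\mathcal M_{\mathbf r}$. By (3), (5) and Gaussian concentration, there is a constant $C_1$ such that the event
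$$\Omega_1=\{\|\widetilde{\mathcal T}-\mathcal T\|_{\rm F}\le C_1\sqrt p\}$$
has probability at least $1-\alpha e^{-p}/4$.

If $\lambda_{\min}(\widetilde{\mathcal T})<C_2\sqrt p$, report the interval from Theorem 4.1(i) at level $1-\alpha/4$.

Otherwise, let $\widetilde U_j$ be an orthonormal basis of the mode-$j$ column space of $\widetilde{\mathcal T}$. With $^+$ denoting the pseudoinverse of a matrix, put
$$\widehat{\mathcal B}=\mathcal Y^-\times_1\widetilde U_1^\top\cdots\times_d\widetilde U_d^\top,\qquad\widehat F_j=\operatorname{Mat}_j\big(\mathcal Y^-\times_{l\ne j}\widetilde U_l^\top\big)\,\widehat B_j^+ .$$
Set $\check{\mathcal T}=\widehat{\mathcal B}\times_1\widehat F_1\cdots\times_d\widehat F_d$, and report $\langle\mathcal A,\check{\mathcal T}\rangle\pm C_4\|\mathcal A\|_{\rm inj}$.

**Step 2: An exact expansion.** Condition on a value of $\mathcal Y^+$ for which $\Omega_1$ holds and the second case occurs. Then $\lambda_{\min}(\mathcal T)\ge(C_2-C_1)\sqrt p$. Let $U_j$ be an orthonormal basis of the mode-$j$ column space of $\mathcal T$. For $C_2\ge3C_1$,
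$$\|(I-\widetilde U_j\widetilde U_j^\top)U_j\|\le\|\widetilde{\mathcal T}-\mathcal T\|_{\rm F}/\lambda_{\min}(\mathcal T)\le\tfrac12 .$$
So $F_j=U_j(\widetilde U_j^\top U_j)^{-1}$ has norm at most $2$. Put $\mathcal B=\mathcal T\times_1\widetilde U_1^\top\cdots\times_d\widetilde U_d^\top$. Then $\mathcal T=\mathcal B\times_1F_1\cdots\times_dF_d$, and hence $\lambda_{\min}(\mathcal B)\ge2^{-d}\lambda_{\min}(\mathcal T)$.

Define
$$\mathcal E=\widehat{\mathcal B}-\mathcal B,\qquad\Gamma_j=(I-\widetilde U_j\widetilde U_j^\top)\operatorname{Mat}_j\big((\mathcal Y^--\mathcal T)\times_{l\ne j}\widetilde U_l^\top\big).$$
The variables $\mathcal E,\Gamma_1,\dots,\Gamma_d$ come from orthogonal blocks of Gaussian noise, so they are independent.

Choose $C_3$ so that $\|\mathcal E\|_{\rm F}\le C_3$ with probability at least $1-\alpha/4$, and condition also on such a value of $\mathcal E$. Enlarge $C_2$ until $2^{-d}(C_2-C_1)\ge C_3+1$. Then $\lambda_{\min}(\widehat{\mathcal B})\ge\sqrt p$.

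Put $\Xi_j=\Gamma_j+(\widetilde U_j-F_j)E_j$, where $E_j=\operatorname{Mat}_j(\mathcal E)$. The matricization in the definition of $\widehat F_j$ equals
$$F_jB_j+\widetilde U_jE_j+\Gamma_j=F_j\widehat B_j+\Xi_j .$$
Thus $\widehat F_j=F_j+\Xi_j\widehat B_j^+$, and
$$\check{\mathcal T}-\mathcal T=\mathcal E\times_1F_1\cdots\times_dF_d+\sum_{\emptyset\ne J\subset\{1,\dots,d\}}\big(\widehat{\mathcal B}\times_{j\in J}\widehat B_j^+\big)\times_{j\in J}\Xi_j\times_{j\notin J}F_j .$$

**Step 3: Bounding the terms.** By (2), the inner product of the first term with $\mathcal A$ is $\lesssim\|\mathcal A\|_{\rm inj}$ in absolute value.

Fix $J$. The matrix $\widehat B_j^+\widehat B_j$ is a projection of rank $r_j$, and each $\widehat B_l^+$ has norm at most $p^{-1/2}$. Therefore
$$\big\|\widehat{\mathcal B}\times_{j\in J}\widehat B_j^+\big\|_{\rm F}\le\overline r^{1/2}p^{-(|J|-1)/2}.$$
This tensor has a bounded number of entries. In the inner product with $\mathcal A$, each entry multiplies a quantity $\mathcal A(v_1,\dots,v_d)$, where $v_j$ is a column of $\Xi_j$ for $j\in J$ and a column of $F_j$ otherwise.

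The vectors $v_j$, $j\in J$, are conditionally independent and satisfy $\mathbb Ev_jv_j^\top\preceq CI$. Hence
$$\mathbb E\,\mathcal A(v_1,\dots,v_d)^2\lesssim\|\mathcal A\times_{j\notin J}v_j^\top\|_{\rm F}^2\lesssim p^{|J|-1}\|\mathcal A\|_{\rm inj}^2 .$$
The last step holds because the contracted tensor has $p^{|J|-1}$ fibers along any one mode in $J$, each of norm at most $2^d\|\mathcal A\|_{\rm inj}$.

The powers of $p$ cancel. So the conditional mean square of $\langle\mathcal A,\check{\mathcal T}-\mathcal T\rangle$ is $\lesssim\|\mathcal A\|_{\rm inj}^2$. Choose $C_4$ so that Chebyshev's inequality bounds the conditional failure probability by $\alpha/4$.

**Step 4: Coverage and length.** There are four sources of failure: the event $\Omega_1$, the first interval, the bound on $\mathcal E$, and the Chebyshev bound. Each has probability at most $\alpha/4$, so the interval is honest over $\mathcal M_{\mathbf r}$. By (4), its length is always $\lesssim\ell W$.

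Take $C_0=C_1+C_2$. For $\mathcal T\in\Theta(C_0\sqrt p)$, the event $\Omega_1$ forces the second case. The expected length is then $\lesssim\|\mathcal A\|_{\rm inj}+e^{-p}\ell W\lesssim\|\mathcal A\|_{\rm inj}$, again by (4). This proves (iii) and both upper bounds. ∎

## E Proof of Proposition 4.1

Given $\mathcal Y_0=\mathcal T+\mathcal Z$, draw an independent $\mathcal G$ and run the algorithm on
$$\mathcal A=(\mathcal Y_0+\mathcal G)/\sqrt2,\qquad\mathcal Y=(\mathcal Y_0-\mathcal G)/\sqrt2 .$$
These are independent observations of $\mathcal T/\sqrt2$ with unit noise, so the guarantees hold conditionally on $\mathcal A$. Put $\beta=p^{3/4-\epsilon}$, and reject if the upper endpoint is at least $\beta^2/4$.

Under an alternative, the target $\langle\mathcal A,\mathcal T/\sqrt2\rangle$ has law $N(\beta^2/2,\beta^2/2)$. The test therefore rejects with probability at least $1-\alpha-o(1)$.

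Under the null, each $A_j$ is a $p\times p^2$ standard Gaussian matrix, so $\mathbb ES(\mathcal A)\lesssim p$. The expected length is then $O(p^{3/2-3\epsilon})=o(\beta^2)$. The interval contains $0$ with probability at least $1-\alpha$, so the test rejects with probability at most $\alpha+o(1)$. ∎

## F Proof of Corollary 4.1 and Specific Examples

### F.1 Orders two and three

The lower bounds in (i) and (ii) follow from Theorem 4.1(ii) and $\underline W\ge S$. The upper bound in (i) is attained by $\langle\mathcal A,\mathcal Y\rangle\pm z_{\alpha/2}\|\mathcal A\|_{\rm F}$, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.

For (ii) we use the matrix Gaussian series bound (Tropp, 2015, Theorem 4.1.1). For fixed $q_1\times q_2$ matrices $B_i$,
$$\mathbb E\Big\|\sum_ig_iB_i\Big\|\le\sqrt{2\log(q_1+q_2)}\ \max\Big\{\Big\|\sum_iB_iB_i^\top\Big\|,\Big\|\sum_iB_i^\top B_i\Big\|\Big\}^{1/2}.$$
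Apply it to the mode-3 slices of $\mathcal A$, written in orthonormal bases of $V_1$ and $V_2$. The two sums have norms $\|A_1\|^2$ and $\|A_2\|^2$. The other modes are treated in the same way, so $W\lesssim\ell^{1/2}\max_j\|A_j\|$. Theorem 4.1 gives (ii). The next two subsections prove (iii).

### F.2 The value of an assignment

For $\mathcal A=\sum_{i\le p}e_i^{\otimes3}$ we have $A_jA_j^\top=I$ and $\|\mathcal A\|_{\rm inj}=1$. Part (ii) gives $1\lesssim L^*\lesssim\log^{3/2}p$. It remains to prove the matching lower bound for large $p$. The prior below uses logarithmically many scales at once.

Let $k_0=\lfloor\frac14\log_8p\rfloor$ and $b=\lfloor p^{3/4}/2\rfloor$. For each $k=0,\dots,k_0$, reserve $8^k$ cells of $b$ coordinates each. There are $M\le2p^{1/4}$ cells in total, so they can be taken disjoint. In each cell of level $k$, choose one coordinate independently and uniformly and give it the value $2^{-k}$. Set all other coordinates to zero. The resulting vector $x$ satisfies
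$$\mathcal A(x,x,x)=k_0+1 .$$

Let $J_k\le8^k$ count the cells of level $k$ in which $x$ and $x'$ choose the same coordinate. Then $J=\sum_kJ_k$ is binomial with parameters $M$ and $1/b$, and
$$0\le\langle x,x'\rangle=\sum_k4^{-k}J_k\le\sum_{k:\,8^k\le J}2^k+J\sum_{k:\,8^k>J}4^{-k}\le4J^{1/3}.$$
For $\mathcal D=\frac1{16}\sqrt{\log p}\ x^{\otimes3}$ this gives $\langle\mathcal D,\mathcal D'\rangle\le\frac14J\log p$. Therefore
$$\mathbb Ee^{\langle\mathcal D,\mathcal D'\rangle}\le\mathbb E\,p^{J/4}\le\exp(Mp^{1/4}/b)\longrightarrow1 .$$
Since $\langle\mathcal A,\mathcal D\rangle\asymp\log^{3/2}p$, inequality (12) gives $L^*\gtrsim\log^{3/2}p$.

### F.3 The mean response at a new covariate

Let $\mathcal A$ be standard Gaussian, of any order $d\ge2$, with all dimensions equal to $p$. With probability tending to one, $\|\mathcal A\|_{\rm inj}\lesssim\sqrt p$ and a fixed matrix slice has Frobenius norm at least $p/2$. Since $S(\mathcal A)\le\sqrt p\,\|\mathcal A\|_{\rm inj}$, on this event $S(\mathcal A)\asymp p$ and $\|\mathcal A\|_{\rm inj}\asymp\sqrt p$.

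Theorem 4.1(ii) gives $L^*\gtrsim p$. By (2), (3) and (5), least squares gives $L^*\lesssim p$. This completes the proof of Corollary 4.1. ∎

In regression with $n\ge Cp$, Theorem 3.3 together with (2) and (9) gives optimal length of order $\sigma p/\sqrt n$. At fixed $\sigma$, honest intervals for this task can therefore shrink to zero exactly when $n/p^2\to\infty$, whatever the order.

### F.4 Sums of entries

In Task 1, $\|A_3\|=\|\mathcal A\|_{\rm F}=\sqrt p$ and $\|\mathcal A\|_{\rm inj}=1$. Hence $L^*(\mathcal A;\mathcal M_{\mathbf r})\asymp\sqrt p$.

Next, let $\mathcal A$ be the indicator of a set $\Omega$ of entries of a third-order tensor, no two of which share two coordinates. Each $A_jA_j^\top$ is then diagonal, and its entries count the elements of $\Omega$ in the mode-$j$ slices. Let $D$ be the largest such count. The optimal length is $\sqrt D$ within a factor $\ell^{3/2}$, whereas ignoring the rank gives $\sqrt{|\Omega|}$.

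The matrix multiplication tensor $\mathcal A(X,Y,Z)=\operatorname{tr}(XYZ)$ on $b\times b$ matrices has this form, with $p=b^2$, $|\Omega|=b^3$, $D=b$ and $\|\mathcal A\|_{\rm inj}=1$. This gives the last row of Table 1.

### F.5 The assignment under a signal strength constraint

Theorem 4.2(i) extends the lower bound $S(\mathcal A)$ to $\Theta(c_0\sqrt p)$. This accounts for all weak-signal entries of Table 1 except Task 2, which we now treat for large $p$.

Take $x$ and $J$ from Section F.2. We have $\|x\|^2=\sum_k2^k\le2p^{1/12}$. Repeat Step 1 of Section D.1 with $d=3$ and
$$F_j=s_jQ_j+\rho\,xe_1^\top,\qquad\rho^6=(\log p)/p .$$
Here $\rho\|x\|\le1/2$ for large $p$, so again $\lambda_{\min}(\mathcal D)\gtrsim\epsilon\sqrt p$. The best sign pattern gives $\langle\mathcal A,\mathcal D\rangle\ge\epsilon(k_0+1)\sqrt{\log p}$.

Define $\eta$ as before, with $\rho x$ in place of each $x_j$. Then $\eta\le9$ and $\|\eta\|_{\psi_2}\lesssim p^{-1/2}$, and
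$$|\langle\mathcal D,\mathcal D'\rangle|\lesssim\epsilon^2p\,\big(\eta+\rho^2\langle x,x'\rangle\big)^3\lesssim\epsilon^2\big(p\eta^2+J\log p\big).$$
Apply the Cauchy–Schwarz inequality, then (13) and $\mathbb E\,p^{J/4}\to1$. For small $\epsilon$ and large $p$, this makes $\mathbb Ee^{\langle\mathcal D,\mathcal D'\rangle}$ arbitrarily close to one. Comparing $\mathcal D$ with $-\mathcal D$ in (12) gives $L^*(\mathcal A;\Theta(c\sqrt p))\gtrsim\log^{3/2}p$. ∎
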